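# A Short Convergence Proof for a Distributed Event-triggered Algorithm in Matrix-variable Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chai, Xia, Qin, Feng and Xu proposed a distributed event-triggered algorithm for nonsmooth matrix-variable convex optimization with equality, inequality and set constraints. This paper gives a one-page proof of their convergence theorem. The hypotheses are theirs: the graph is undirected and connected, Slater's condition holds, and an optimal solution exists. All multipliers are merged into one variable, and the Lyapunov estimate then follows from one elementary convexity inequality and the firm nonexpansiveness of the projection. From any initial state, and for any positive triggering parameters, all agents converge to one optimal solution. Under the same hypotheses, we also show that trajectories exist for all time and are free of Zeno behavior.

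**Keywords:** Matrix-variable convex optimization; distributed algorithm; event-triggered mechanism; global convergence; Bregman distance.

## 1. Introduction

Many large optimization problems have their data spread over a network whose agents can communicate only with their neighbors. Continuous-time primal–dual algorithms are a standard tool for such problems. Gharesifard and Cortés [2] studied the unconstrained case, and Zeng et al. [3] treated nonsmooth costs with local set constraints. Zhu et al. [4] designed a projected subgradient flow that also handles equality and inequality constraints, and analyzed it by nonsmooth and set-valued methods.

These flows require uninterrupted communication, which event triggering avoids. Kia et al. [5] gave a Zeno-free scheme for smooth, strongly convex costs, and Huang et al. [6] gave a discrete-time scheme for coupled constraints. Chai et al. [1] combined the flow of [4] with an event trigger and matrix variables. Their main result, [1, Theorem 4.2], states that the algorithm converges to an optimal solution from every initial state.

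However, the proof in [1], which is the only earlier proof of this theorem known to us, is long. It differentiates a Lyapunov function of about a dozen terms with respect to four groups of variables and tracks the cancellations among them. The sampling errors are absorbed under a condition on the largest Laplacian eigenvalue. The projected subdifferential is a further obstacle, because it need not be convex. In a related problem, Zeng et al. [7] either redesign the algorithm to avoid this set or assume that it is convex.

The contributions of this paper are as follows.

- We write the algorithm as two equations and prove one inequality (Lemma 4.1). It gives both the positivity of the Lyapunov function and the cancellation between primal and dual terms, for all constraints at once.
- We deduce the theorem of [1] under its own hypotheses (Assumptions 1–3 below). The proof uses no invariance principle, set-valued Lie derivative or eigenvalue condition. Smoothness, strict convexity, bounded constraint sets and feasible initial states are not required.
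- Under the same hypotheses, we prove that trajectories exist globally and have no Zeno behavior. This part is not used in the convergence argument.

Several ingredients are borrowed. Our Lyapunov function is that of [1], up to misprints, recognized as a Bregman distance and never expanded. Energies of this kind are familiar from the continuous gradient projection method of Antipin [8] and Bolte [9] and from Abbas and Attouch [10]. The function $\Phi$ below comes from Rockafellar's augmented Lagrangian [11]. Recentering at a cluster point is the device behind Opial's lemma [12]. The existence argument follows a method for doubly nonlinear equations, as in Colli and Visintin [13].

Section 2 collects preliminaries, and Section 3 describes the problem and the algorithm. Section 4 proves the main results. Section 5 gives an application, and Section 6 concludes. Local existence is proved in the Appendix.

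## 2. Preliminaries

### 2.1. Matrices

Matrix spaces and their products carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\operatorname{col}\{\cdot\}$ for vertical stacking, $\otimes$ for the Kronecker product, and $y^+$ for the entrywise positive part of $y$.

### 2.2. Graph Theory

The $N$ agents communicate over an undirected graph with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L$ is symmetric and positive semidefinite. If the graph is connected, $\ker L$ is spanned by the all-ones vector.

### 2.3. Convex Analysis

A finite convex function on a Euclidean space is locally Lipschitz. Its subdifferential is nonempty at every point and bounded on bounded sets. For such functions, taking subdifferentials commutes with nonnegative linear combinations [14, Sections 10, 23, 24]. The projection onto a nonempty closed convex set $C$ is firmly nonexpansive:

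$$\|P_C(y)-P_C(y')\|^2\le\langle y-y',\,P_C(y)-P_C(y')\rangle. \tag{1}$$

**Lemma 2.1** (KKT theorem [14, Theorems 28.2 and 28.3]). *Consider minimizing a finite convex function over a closed convex set $C$, subject to finitely many affine equalities and finite convex inequalities. Suppose that some feasible point in the interior of $C$ satisfies the inequalities strictly. Then a feasible point is optimal if and only if it minimizes the Lagrangian over $C$ for some multiplier whose inequality components are nonnegative and satisfy complementary slackness.*

**Lemma 2.2** (chain rule, cf. [15, Lemme 3.3]). *Let $h$ be finite and convex, and let $z(\cdot)$ be locally absolutely continuous. Then $h\circ z$ is locally absolutely continuous. For almost every $t$, its derivative equals $\langle\xi,\dot z(t)\rangle$ for every $\xi\in\partial h(z(t))$.*

*Proof.* The first claim holds because $h$ is locally Lipschitz. Let $z$ and $h\circ z$ be differentiable at $t$. The function $\tau\mapsto h(z(\tau))-\langle\xi,z(\tau)\rangle$ has a minimum at $t$, so its derivative vanishes there. □

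## 3. Problem description and algorithm

### 3.1. Problem Description

The problem is

$$\min_{X\in\mathbb R^{m\times n}}\ \sum_{i=1}^N f^i(X)\quad\text{s.t.}\quad g^i(X)\le0,\quad A_iX=b_i,\quad X\in\Omega^i,\qquad i=1,\dots,N. \tag{2}$$

Here $f^i$ and the components $g^{i1},\dots,g^{ir_i}$ of $g^i$ are finite convex functions, possibly nonsmooth. Each $\Omega^i$ is closed and convex.

**Assumption 1.** Some interior point $\hat X$ of $\bigcap_i\Omega^i$ satisfies $g^i(\hat X)<0$ and $A_i\hat X=b_i$ for all $i$.

**Assumption 2.** The graph is undirected and connected.

**Assumption 3.** Problem (2) has an optimal solution.

**Remark 1.** Assumptions 1 and 2 are those of [1]. Assumption 3 is presupposed there, and convergence to an optimal solution is impossible without it. It does not follow from convexity, as the cost $\mathrm e^X$ on $\mathbb R$ shows. Uniqueness is not assumed.

Give agent $i$ a copy $X_i$ of the variable, and put

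$$x=\operatorname{col}\{X_i\},\quad f(x)=\sum_i f^i(X_i),\quad g(x)=\operatorname{col}\{g^i(X_i)\},\quad \Omega=\prod_i\Omega^i,$$

$$A=\operatorname{diag}\{A_i\},\quad b=\operatorname{col}\{b_i\},\quad \mathbf L=L\otimes I_m,\quad M=\mathbf L^{1/2}.$$

By Assumption 2, $Mx=0$ means $X_1=\dots=X_N$. Hence (2) is equivalent to the distributed problem

$$\min_{x\in\Omega}f(x)\quad\text{s.t.}\quad Mx=0,\quad Ax=b,\quad g(x)\le0. \tag{3}$$

### 3.2. Distributed Event-triggered Algorithm

The algorithm of [1], with its Kronecker product written out as a sum, is

$$\begin{cases}
\dot X_i\in2\Big[-X_i+P_{\Omega^i}\Big(X_i-\partial f^i(X_i)-\sum_j a_{ij}(\tilde X_i-\tilde X_j+\tilde\lambda_i-\tilde\lambda_j)\\
\qquad\qquad+A_i^{\mathrm T}(\mu_i-A_iX_i+b_i)-\sum_{r}(\gamma_{ir}+g^{ir}(X_i))^+\,\partial g^{ir}(X_i)\Big)\Big],\\
\dot\lambda_i=X_i,\\
\dot\mu_i=-A_iX_i+b_i,\\
\dot\gamma_i=-\gamma_i+(\gamma_i+g^i(X_i))^+.
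\end{cases} \tag{4}$$

On $[t_k^i,t_{k+1}^i)$, the broadcast values are $\tilde X_i=X_i(t_k^i)$ and $\tilde\lambda_i=\lambda_i(t_k^i)$. The measurement error is $\mathbf e_i=\|\tilde X_i-X_i\|+\|\tilde\lambda_i-\lambda_i\|$. The triggering instants are $t_0^i=0$ and

$$t_{k+1}^i=\inf\{t>t_k^i:\ \kappa_i\,\mathbf e_i(t)\ge\omega\mathrm e^{-\varsigma t}\},\qquad \kappa_i=\alpha+\sum_j a_{ij}^2, \tag{5}$$

where $\alpha,\omega,\varsigma>0$ are arbitrary.

A *trajectory* on $[0,T)$, $0<T\le\infty$, is a locally absolutely continuous function that satisfies (4) almost everywhere, with instants given by (5) and finitely many events on compact subintervals. Thus Zeno behavior would appear as an accumulation of events at a finite $T$.

### 3.3. Compact Form

Stack $\lambda,\mu,\gamma,\tilde x,\tilde\lambda$ in the same way as $x$, and merge the multipliers and the constraints:

$$w=(M\lambda,\,-\mu,\,\gamma),\qquad z=(x,w),\qquad G(x)=(Mx,\ Ax-b,\ g(x)).$$

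Let $K$ be the cone of multipliers whose third block is nonnegative. The projection $P_K$ replaces the third block by its positive part. Therefore

$$\langle q,P_K(y)\rangle\ge\langle q,y\rangle\quad\text{for all }q\in K,\qquad\text{with equality if }q=P_K(y). \tag{6}$$

For $q\in K$, the Lagrangian $\ell_q(x)=f(x)+\langle q,G(x)\rangle$ is convex in $x$. Define $q(z)=P_K(w+G(x))$. Along a trajectory,

$$q=q(z)=\big(M(\lambda+x),\ Ax-b-\mu,\ (\gamma+g(x))^+\big),$$

$$\partial\ell_q(x)=\partial f(x)+\mathbf L(\lambda+x)+A^{\mathrm T}(Ax-b-\mu)+\sum_r(\gamma_r+g_r(x))^+\partial g_r(x).$$

Comparing with (4), we see that for almost every $t$ there is $s\in\partial\ell_q(x)$ such that

$$x+\tfrac12\dot x=P_\Omega(x-s-d),\qquad w+\dot w=q, \tag{7}$$

where $d=\mathbf L(\tilde x-x+\tilde\lambda-\lambda)$. Rule (5) keeps $\kappa_i\mathbf e_i(t)\le\omega\mathrm e^{-\varsigma t}$, so

$$\|d(t)\|\le\rho(t):=N\lambda_{\max}(L)\,\omega\alpha^{-1}\mathrm e^{-\varsigma t}. \tag{8}$$

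The formula for $\partial\ell_q$ also shows that $s$ is bounded whenever $z$ is.

## 4. Main Results

Call $(x^*,w^*,s^*)$ a *KKT triple* if

$$w^*=P_K(w^*+G(x^*)),\qquad s^*\in\partial\ell_{w^*}(x^*),\qquad x^*=P_\Omega(x^*-s^*). \tag{9}$$

**Theorem 4.1.** *Under Assumptions 1 and 2, $x^*$ is optimal for (3) if and only if it is the first component of a KKT triple.*

*Proof.* Let $\gamma^*$ be the third block of $w^*$. The first condition in (9) says that $Mx^*=0$, $Ax^*=b$, $g(x^*)\le0$, $\gamma^*\ge0$ and $\langle\gamma^*,g(x^*)\rangle=0$. The other two hold for some $s^*$ exactly when $x^*$ minimizes $\ell_{w^*}$ over $\Omega$. Apply Lemma 2.1 with the point $\operatorname{col}\{\hat X,\dots,\hat X\}$. □

The convergence proof rests on the function

$$\Phi(z)=f(x)+\tfrac12\|q(z)\|^2.$$

**Lemma 4.1.** *For any $z=(x,w)$ and $z'=(x',w')$, put $q=q(z)$ and $q'=q(z')$. If $s\in\partial\ell_q(x)$, then*

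$$\Phi(z')\ge\Phi(z)+\langle(s,q),\,z'-z\rangle+\tfrac12\|q'-q\|^2. \tag{10}$$

*In particular, $\Phi$ is convex and $(s,q)\in\partial\Phi(z)$.*

*Proof.* By (6), $\langle q,q'\rangle\ge\langle q,w'+G(x')\rangle$ and $\|q\|^2=\langle q,w+G(x)\rangle$. Hence

$$\begin{aligned}
\Phi(z')-\Phi(z)-\tfrac12\|q'-q\|^2&=f(x')-f(x)+\langle q,q'\rangle-\|q\|^2\\
&\ge\ell_q(x')-\ell_q(x)+\langle q,w'-w\rangle\\
&\ge\langle s,x'-x\rangle+\langle q,w'-w\rangle.
\end{aligned}$$

So $\Phi$ has a supporting affine function at every point, and is convex. □

**Theorem 4.2.** *Let Assumptions 1–3 hold, and let $\alpha,\omega,\varsigma>0$. Consider any trajectory of (4)–(5) on $[0,T)$, from any initial state. Then $z(t)$ is bounded. If $T=\infty$, there is an optimal solution $X^*$ of (2) such that*

$$\lim_{t\to\infty}X_i(t)=X^*,\qquad i=1,\dots,N,$$

*and $\mathbf L\lambda(t)$, $\mu(t)$ and $\gamma(t)$ also converge.*

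Theorem 4.3 below shows that every trajectory extends to $T=\infty$.

*Proof.* **Step 1: the Lyapunov inequality.** Fix any KKT triple $(x^*,w^*,s^*)$. One exists by Assumption 3 and Theorem 4.1. Put $z^*=(x^*,w^*)$, so that $q(z^*)=w^*$. By Lemma 4.1,

$$V(z):=\Phi(z)-\Phi(z^*)-\langle(s^*,w^*),z-z^*\rangle+\tfrac12\|z-z^*\|^2\ \ge\ \tfrac12\|z-z^*\|^2. \tag{11}$$

Write $u=x-x^*$, $v=w-w^*$ and $\sigma=s-s^*$. By (7), $q-w^*=v+\dot w$. Lemmas 2.2 and 4.1 give, almost everywhere,

$$\dot V=\langle\sigma+u,\dot x\rangle+\langle2v+\dot w,\dot w\rangle. \tag{12}$$

Adding (10) for the pairs $(z,z^*)$ and $(z^*,z)$ gives $\langle\sigma,u\rangle+\langle v+\dot w,v\rangle\ge\|v+\dot w\|^2$, that is,

$$\langle\sigma,u\rangle\ge\langle v+\dot w,\dot w\rangle. \tag{13}$$

The projections in (7) and (9) onto $\Omega$ differ by $u+\frac12\dot x$, and their arguments differ by $u-\sigma-d$. So (1) gives $\langle\sigma+d+\frac12\dot x,\ 2u+\dot x\rangle\le0$, that is,

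$$\langle\sigma+u,\dot x\rangle\le-2\langle\sigma,u\rangle-\tfrac12\|\dot x\|^2-\langle d,2u+\dot x\rangle. \tag{14}$$

Substituting (14) and then (13) into (12) yields

$$\dot V\le-\tfrac12\|\dot x\|^2-\|\dot w\|^2-\langle d,2u+\dot x\rangle.$$

We have $\rho\|\dot x\|\le\frac14\|\dot x\|^2+\rho^2$, and $2\|u\|\le1+\|u\|^2\le2(1+V)$ by (11). With (8), this gives

$$\dot V+\tfrac14\|\dot z\|^2\le(\rho^2+2\rho)(1+V). \tag{15}$$

**Step 2: integration.** The function $\theta(t)=\exp\big(-\int_0^t(\rho^2+2\rho)\big)$ is nonincreasing and has a limit $\theta_\infty>0$. By (15),

$$\frac{\mathrm d}{\mathrm dt}\big[\theta\,(1+V)\big]\le-\frac{\theta_\infty}{4}\|\dot z\|^2.$$

Thus $\theta(1+V)$ is positive and nonincreasing. It follows that $V(z(t))$ is bounded and has a limit as $t\to T$, and that $\int_0^T\|\dot z\|^2<\infty$. By (11), $z$ is bounded, and hence so is $s$.

**Step 3: convergence.** Let $T=\infty$. Since $\dot z\in L^2$, there are times $\tau_k\to\infty$ at which (7) holds and $\dot z(\tau_k)\to0$. Along a subsequence, $(x,w,s)(\tau_k)$ converges to some $(\bar x,\bar w,\bar s)$. We have $d(\tau_k)\to0$, and the projections, $f$ and $G$ are continuous. Passing to the limit in (7) and in the subgradient inequality for $s(\tau_k)$ therefore shows that $(\bar x,\bar w,\bar s)$ satisfies (9).

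Now apply Steps 1 and 2 to this triple, with $\bar z=(\bar x,\bar w)$. The corresponding $V(z(t))$ has a limit, and $V(z(\tau_k))\to V(\bar z)=0$. So the limit is $0$, and (11) gives $z(t)\to\bar z$. By Theorem 4.1, $\bar x$ solves (3). Hence $\bar x=\operatorname{col}\{X^*,\dots,X^*\}$ with $X^*$ optimal for (2). □

**Remark 2.** The appendix of [1] estimates separate contributions to $\dot V$ from $X$, $\lambda$, $\mu$ and $\gamma$, and splits the first of them into four further sums. All of this is replaced by (12)–(14). In [1], the sampling errors are absorbed into a Laplacian quadratic form, which leads to the requirement $4\alpha>\lambda_{\max}(L)$. Here they are simply integrated. Step 3 also supplies the passage from a subsequence to the whole trajectory, which [1] asserts without detail.

**Remark 3.** Assumption 1 serves only to produce one KKT triple. Of the trigger, the proof uses only that $\|d\|\le\rho$ for some $\rho\in L^1\cap L^2$ tending to zero. It therefore also covers the rule with $\mathbf e_i^2$ in place of $\mathbf e_i$, which is the form used in the appendix of [1]. The case $d=0$ is the continuously communicating flow of [4].

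Next, we show that trajectories exist for all time.

**Theorem 4.3.** *Let Assumptions 1–3 hold, and let $\alpha,\omega,\varsigma>0$. A trajectory of (4)–(5) exists from every initial state, and every trajectory extends to $[0,\infty)$. On each bounded time interval, its inter-event times have a positive lower bound, so Zeno behavior does not occur.*

*Proof.* Take a trajectory on $[0,T)$. By Theorem 4.2 and (8), $z$, $s$ and $d$ are bounded. By (7) and $\dot\lambda=x$, all derivatives in (4) are then bounded. Hence $\mathbf e_i(t)\le C(t-t_k^i)$ on $[t_k^i,t_{k+1}^i)$ for some constant $C>0$, and (5) gives

$$t_{k+1}^i-t_k^i\ge\frac{\omega\,\mathrm e^{-\varsigma\tau}}{C\kappa_i}\qquad\text{whenever }t_{k+1}^i\le\tau.$$

If $T<\infty$, there are thus finitely many events, and the state has a limit at $T$. After any broadcasts due at $T$, every error is strictly below its threshold. By Lemma A.1, (4) has a local solution from this state with the broadcast values held fixed. By continuity, no event occurs for a short time, so the trajectory extends beyond $T$.

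The same construction starts a trajectory at $t=0$. A maximal extension exists by Zorn's lemma, and it must have $T=\infty$. □

**Remark 4.** The variable $\lambda$ itself is generally unbounded, since $\lambda_i(t)/t\to X^*$. This is why the proofs use only $M\lambda$ and $\dot\lambda$.

## 5. Application to linear matrix equations

Let agent $i$ hold row blocks $B_i$ and $C_i$ of the equation $BX=C$. Take

$$f^i(X)=\|B_iX-C_i\|^2+h^i(X),$$

where $h^i$ is a finite convex regularizer, such as zero or a total variation term. Suppose that Assumptions 1 and 2 hold and that $\bigcap_i\Omega^i$ is bounded. Then Assumption 3 follows from compactness. By Theorems 4.2 and 4.3, all agents converge to one constrained, regularized least squares solution, with no rank condition on $B$.

The same reasoning applies to image restoration with fixed blur matrices. The blind restoration model in [1] is not jointly convex, and we make no claim about it.

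## 6. Conclusions

For a solvable convex problem satisfying Slater's condition on a connected undirected graph, the convergence theorem of [1] follows from inequality (10), the projection inequality (1), and one scalar differential inequality. The argument applies to every initial state and all positive triggering parameters. Together with local existence, it also gives global existence and excludes Zeno behavior.

## Appendix

The proof of Theorem 4.2 does not use this appendix. In [1], existence is inferred from convexity of the right-hand side of (4), which can fail. For example, take the cost $|x_1|+2x_2$ on the unit disc $\Omega$. Then $P_\Omega(0-\partial f(0))$ is a circular arc. We therefore give a direct proof.

**Lemma A.1.** *With $\tilde x$ and $\tilde\lambda$ held fixed, (4) has a local solution from every initial state.*

*Proof.* Now $d=D(z):=\mathbf L(\tilde x+\tilde\lambda-x)-Mw_1$ is a continuous function of $z$, where $w_1$ is the first block of $w$. It suffices to solve (7). Indeed, $\lambda=\lambda(0)+\int_0^t x$ then satisfies $M\lambda=w_1$, and we recover (4).

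Mollify $f$ and $g$ with nonnegative kernels of shrinking support. This gives smooth convex functions that converge locally uniformly and whose gradients are locally uniformly bounded. Denote the resulting objects by an index $k$.

By Peano's theorem, the smoothed systems (7) have solutions $z_k$ on a common interval $[0,\tau]$, with $z_k$, $\dot z_k$ and $s_k$ uniformly bounded. Along a subsequence, $z_k\to z$ uniformly, while $\dot x_k\rightharpoonup\dot x$ and $s_k\rightharpoonup s$ weakly in $L^2$. Then $q_k\to q=q(z)$ uniformly, so $\dot w_k\to\dot w=q-w$ uniformly.

Integrate the subgradient inequality for $s_k$, with a fixed test point, over any subinterval, and let $k\to\infty$. Using a countable dense set of test points, we obtain $s\in\partial\ell_q(x)$ almost everywhere. Lemmas 2.2 and 4.1, applied to $\Phi_k$ and to $\Phi$, now give

$$\int_0^\tau\langle s_k,\dot x_k\rangle=\big[\Phi_k(z_k)\big]_0^\tau-\int_0^\tau\langle q_k,\dot w_k\rangle\ \longrightarrow\ \big[\Phi(z)\big]_0^\tau-\int_0^\tau\langle q,\dot w\rangle=\int_0^\tau\langle s,\dot x\rangle. \tag{16}$$

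Put $y_k=x_k-s_k-D(z_k)$ and $p_k=x_k+\frac12\dot x_k=P_\Omega(y_k)$. Their weak limits are $y=x-s-D(z)$ and $p=x+\frac12\dot x$. Every term of $\langle y_k,p_k\rangle_{L^2}$ other than the one in (16) has a strongly convergent factor. Hence $\langle y_k,p_k\rangle_{L^2}\to\langle y,p\rangle_{L^2}$. By (1),

$$\|p_k-P_\Omega(y)\|_{L^2}^2\le\langle y_k-y,\ p_k-P_\Omega(y)\rangle_{L^2}\longrightarrow0.$$

Thus $p=P_\Omega(y)$ almost everywhere, which is the first equation of (7). □
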